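# The Size of MERT Envelopes: A Sharp Exponent for Decomposable Forests and Lower Bounds for Sparse Lattices

Claude

*Autonomous unpublished manuscript*

## Abstract

Minimum Error Rate Training (MERT) computes the envelope of all translations in a lattice or forest, whose costs are affine functions of a step size. Macherey et al. (2008) state that a lattice with $m$ arcs yields at most $m$ line segments, and the same bound was later stated for forests. Known results on parametric shortest paths contradict this bound and point to a growth rate of $m^{\Theta(\log m)}$. In this paper, we determine the constant in the exponent for forests in which no derivation repeats a hyperedge. With $m$ hyperedges, the largest envelope has $m^{(1/2+o(1))\log_2 m}$ segments. If $d$ weights vary at once, it has $(m/d)^{(1/2+o(1))\,d\log_2(m/d)}$ pieces as $m/d\to\infty$. The lower bound rests on a graph with $k^{1+o(1)}$ arcs whose distance matrix is the $k\times k$ multiplication table. This graph also yields lattices with $m$ arcs and $m^{(1/4-o(1))\log_2 m}$ segments, and the sharp value $m^{(1+o(1))\log_2 n}$ for lattices whose paths have at most $n$ arcs, where $n\to\infty$ and $n=m^{o(1)}$.

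## 1 Introduction

Linear models for machine translation are often tuned by a sequence of exact line searches (Och, 2003). Along a line in weight space, each candidate translation $T$ has a cost $c_T(\gamma)$ that is affine in the step size $\gamma$. The output of the decoder changes only at the breakpoints of the envelope

$$\mathrm{Env}(\gamma)=\min_T c_T(\gamma).$$

The number of line segments in this envelope governs the time and memory that the search needs.

In (Macherey et al., 2008), the envelope is computed for all paths of a phrase lattice, and the main theorem bounds its size by the number of arcs. The algorithm was extended to forests in (Kumar et al., 2009), and the linear bound is stated for forests in (Dyer, 2013). The bound does not hold, however: lattices with superpolynomial envelopes go back to (Carstensen, 1983). The proof in (Macherey et al., 2008) merges a cut into a single node and asserts that this cannot reduce the number of optimal paths. That step fails in general.

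In this paper, we replace the linear bound by one that is expressed in the same quantity, covers forests as well as lattices, and has an optimal leading constant over this class. Call a forest *decomposable* if no derivation uses a hyperedge twice. Let $F_d(m)$ be the largest number of pieces in the envelope of a decomposable forest with at most $m$ hyperedges whose costs are affine in $d$ real parameters. All logarithms are to base 2. For $m\ge 2d$ and $L=\log(m/d)$, we prove

$$d\left(\tfrac12L^2-O(L^{3/2})\right)\;\le\;\log F_d(m)\;\le\;d\left(\tfrac12L^2+7L+7\right),\tag{1}$$

where the implied constant is absolute.

The main obstacle for the lower bound is that we count arcs and hyperedges, not nodes. Earlier constructions pass information between subgraphs through dense bipartite graphs. We show that a graph of almost linear size can do the same work exactly. As a result, lattices with $m$ arcs can have $m^{(1/4-o(1))\log m}$ segments. We do not determine the constant for lattices of unrestricted length, but we do for lattices with short paths.

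Section 2 fixes the notation and proves two counting lemmas. Sections 3 and 4 establish the upper and lower bounds. Section 5 treats derivations of bounded size, and Section 6 draws consequences for line optimization. Section 7 reviews related work, and Section 8 gives a summary.

## 2 Envelopes on Lattices and Forests

A *forest* $H$ is a finite acyclic directed hypergraph with a root node. Each hyperedge has one head and a possibly empty sequence of tails, whose length is its *arity*. A *leaf* is a node that is the head of no hyperedge, and it has only the trivial derivation. A *derivation* of any other node $v$ consists of a hyperedge with head $v$ and a derivation of each of its tails. The derivations of $H$ are those of its root. We always discard hyperedges that occur in no derivation of $H$.

A lattice is a forest whose hyperedges have arity one, with the source as its only leaf and the sink as its root. Lattices are decomposable. So are translation forests in which the tails of each hyperedge cover disjoint nonempty parts of the span of its head.

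For inductive arguments, we also allow a sequence of roots, in which case a derivation consists of one derivation per root. The *product* of several forests is their disjoint union, with all their roots. A product of decomposable forests is decomposable.

Each hyperedge carries an affine cost function on $\mathbb R^d$, and costs add up over a derivation. Let $C(H)$ be the set of cost functions of the derivations of $H$, so that equal functions count once. The cost set of a product is the Minkowski sum of the cost sets of its factors.

For a finite nonempty set $A$ of affine functions, a *piece* is a member of $A$ that is strictly smaller than all other members at some point. We write $\mathrm{env}(A)$ for the number of pieces, and $\mathrm{env}(H)=\mathrm{env}(C(H))$. For $d=1$, the pieces are the line segments of the envelope. The quantity $\mathrm{env}$ is subadditive under unions. It does not change under a *translation*, which adds one affine function to all members.

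The first lemma adapts a standard use of Helly's theorem (Matoušek, 2002, Section 8.1). That theorem says that a finite family of convex sets in $\mathbb R^d$ with empty intersection has a subfamily of at most $d+1$ sets with empty intersection.

**Lemma 1:** For $q\ge d$,

$$\mathrm{env}(A_1+\dots+A_q)\le\sum_{S\subseteq\{1,\dots,q\},\ |S|=d}\mathrm{env}\Big(\sum_{i\in S}A_i\Big).$$

**Proof:** For each piece $f$ of the full sum, choose a witness point at which $f$ is strictly smallest. At this point each $A_i$ has a unique minimizer $f_i$, and $f=\sum_i f_i$ is the only decomposition of $f$.

For $g\in A_i$, let $K_i(g)$ be the convex hull of the witness points at which $g$ minimizes $A_i$. This set is compact, and $g$ is the unique minimizer of $A_i$ throughout it.

Given $f$, let $z$ be the lexicographically smallest point of the nonempty set $\bigcap_iK_i(f_i)$. Apply Helly's theorem to the sets $K_i(f_i)$ and the convex set of points lexicographically smaller than $z$. Any subfamily with empty intersection includes the last set. Hence $z$ is the smallest point of $\bigcap_{i\in S}K_i(f_i)$ for some $S$ of size $d$.

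The function $f_S=\sum_{i\in S}f_i$ is a piece of $\sum_{i\in S}A_i$, as witnessed by $z$. The pair $(S,f_S)$ therefore determines the $f_i$ with $i\in S$. These determine $z$, and $z$ determines $f$. □

**Lemma 2:** Let $\mathcal C_0,\dots,\mathcal C_t$ be classes of finite nonempty sets of affine functions, with $\mathcal C_0=\{\{0\}\}$. Suppose that, for $j\ge1$, each member of $\mathcal C_j$ is a union of at most $w_j$ translates of sums of three members of $\mathcal C_{j-1}$. Then a sum of $d$ members of $\mathcal C_t$ has at most $\prod_{j=1}^t(7w_j)^d$ pieces.

**Proof:** A sum of $d$ members of $\mathcal C_j$ is a union of at most $w_j^d$ translates of sums of $3d$ members of $\mathcal C_{j-1}$. Apply Lemma 1 to each of these, use $\binom{3d}{d}\le(27/4)^d<7^d$, and induct on $j$. □

## 3 Upper Bound for Size of Envelopes

To apply Lemma 2, we split a forest into independent parts of at most half its size. Let $H$ be decomposable with $N$ hyperedges, and let $E(v)$ be the set of hyperedges that occur in derivations of the node $v$. A hyperedge is *balanced* if its head $v$ satisfies $|E(v)|>N/2$ and each of its tails $u$ satisfies $|E(u)|\le N/2$.

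If some root has $|E(v)|>N/2$, then every derivation contains a balanced hyperedge. To find it, start at that root and descend, as long as possible, to a tail $u$ with $|E(u)|>N/2$.

**Lemma 3:** Let $e$ be balanced. There are decomposable forests $H_0,\dots,H_q$, each with at most $N/2$ hyperedges, such that the derivations of $H$ containing $e$ are exactly the combinations of $e$ with one derivation of each $H_i$. Their hyperedge sets are pairwise disjoint subsets of that of $H$ and do not contain $e$. If $H$ has a single root, so has each $H_i$.

**Proof:** We use the following observation.

(∗) If a node $w$ occurs in a derivation of $H$, then no hyperedge of $E(w)$ is used outside the subtree below this occurrence.

Otherwise, we could replace that subtree by one that uses the same hyperedge, contradicting decomposability. In particular, a node that is not a leaf occurs at most once in any derivation.

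Let $e$ have head $v$ and tails $u_1,\dots,u_q$. For $i\ge1$, let $H_i$ have root $u_i$ and hyperedge set $E(u_i)$. These sets are disjoint by (∗), and they do not contain $e$ by acyclicity.

A *context* is what remains of a derivation containing $v$ after the subtree below $v$ is deleted. Let $H_0$ have the roots of $H$ and all hyperedges that occur in contexts. By (∗), it has no hyperedge from $E(v)$, and so it has fewer than $N/2$ hyperedges. It remains to show that its derivations are exactly the contexts.

Every context is a derivation of $H_0$, because $v$ is a leaf of $H_0$. Conversely, let $T$ be a derivation of $H_0$. Every node of $T$ occurs in some context, so each leaf of $T$ is either $v$ or a leaf of $H$.

Call $w$ an *ancestor* if $v$ can be reached from $w$ in $H$, including the case $w=v$. If an ancestor $w$ occurs in a context, then $v$ lies in its subtree, by (∗) and $E(v)\subseteq E(w)$. Thus every hyperedge of $H_0$ whose head is an ancestor has a tail that is an ancestor.

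Some root is an ancestor. Following ancestors in $T$ from that root, we arrive at a leaf of $T$, which must be $v$. Expanding all occurrences of $v$ in $T$ gives a derivation of $H$. Hence $v$ occurs only once, and $T$ is a context.

Finally, every $H_i$ is decomposable because its derivations extend to derivations of $H$. □

**Theorem 1:** Let $H$ be a decomposable forest of arbitrary arity with at most $m$ hyperedges and affine costs on $\mathbb R^d$. If $m\ge2d$ and $L=\log(m/d)$, then

$$\log\mathrm{env}(H)\le d\left(\tfrac12L^2+7L+7\right).$$

**Proof:** Let $\mathcal C_j$ consist of the cost sets of decomposable forests with fewer than $2^j$ hyperedges. We first verify the hypothesis of Lemma 2 with $w_j=2^j$. Consider such a forest, with $N<2^j$ hyperedges.

If no root has $|E(v)|>N/2$, then by (∗) the forest has the cost set of a product of disjoint factors, one per root, each of size at most $N/2$. Otherwise, by Lemma 3, its cost set is a union of at most $N$ translates of cost sets of products whose factors have size at most $N/2$.

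In both cases, the factors of each product have total size at most $N$. While there are four or more factors, the two smallest have total size at most $N/2$, and we replace them by their product. After padding with forests without hyperedges, exactly three factors remain, each with its cost set in $\mathcal C_{j-1}$. Lemma 2 now shows that a product of $d$ decomposable forests, each with fewer than $2^t$ hyperedges, has at most

$$\left(7^t\,2^{t(t+1)/2}\right)^d\tag{2}$$

pieces.

Next we reduce $H$ to factors of size at most $M=m/d$. Fix a derivation $T$, and begin with one factor per root. While some factor has more than $M$ hyperedges, split it by Lemma 3 at a balanced hyperedge that belongs to $T$. Let $S$ be the set of hyperedges at which we split.

Each split at least halves the size. For every $j\ge0$, the split factors with size in $(2^jM,2^{j+1}M]$ are therefore pairwise disjoint, and there are fewer than $d/2^j$ of them. Consequently, $|S|<2d$.

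The final factors, together with $S$, generate exactly those derivations of $H$ that contain $S$. Their cost set $C_S$ thus depends only on $S$. As $T$ varies, the sets $C_S$ cover $C(H)$, and their number is at most

$$\sum_{i\le2d}\binom mi\le(3M/2)^{2d}.$$

For each such $S$, merge final factors in pairs as long as the result has size at most $M$. Afterwards at most one factor has size at most $M/2$, so there are at most $2d$ factors. Pad their number to $2d$. Lemma 1 bounds $\mathrm{env}(C_S)$ by $\binom{2d}{d}\le4^d$ times the quantity (2), with $t=\lfloor L\rfloor+1$. Altogether,

$$\mathrm{env}(H)\le\left(9M^2\,7^t\,2^{t(t+1)/2}\right)^d.$$

Taking logarithms and using $t\le L+1$ gives the claim. □

## 4 Lower Bound for Size of Envelopes

Our constructions encode a quadratic function of many integer variables as the cost of a derivation. The first lemma implements the product of two variables with few arcs. We write $[k]=\{0,\dots,k-1\}$.

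**Lemma 4:** Let $k\ge2$ and $s\ge1$ be integers, and let $c\in\mathbb R$. There is a directed acyclic graph with constant arc costs, with input nodes $x\in[k]$ and output nodes $y\in[k]$, such that

1. it has at most $2^{O(s)}k^{1+1/s}$ arcs,
2. every path from an input to an output has $2s+2$ arcs, and
3. the cheapest path from $x$ to $y$ costs exactly $cxy$.

**Proof:** Put $h=\lceil k^{1/s}/2\rceil$ and $\beta=2h$, so that $k\le\beta^s$ and $\beta\le3k^{1/s}$. Write numbers in base $\beta$ as $x=\sum_{i<s}x_i\beta^i$, and let $x_{\le i}=\sum_{j\le i}x_j\beta^j$. Call a number *low* if all its digits lie in $[h]$.

We first build a layered graph whose inputs and outputs are the low numbers. Its nodes are strings of length $s$, and each arc rewrites one digit. A path passes through two phases.

- For $i=s-1,\dots,0$, the digit $x_i$ is replaced by any integer $v_i$ with $|v_i|<h$, at cost $(v_i\beta^i)^2-2v_i\beta^ix_{\le i}$.
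- For $i=0,\dots,s-1$, the digit $v_i$ is replaced by any $y_i\in[h]$, at cost $2v_i\beta^iy_{\le i}$.

Each cost is determined by the two ends of its arc. The paths from $x$ to $y$ correspond bijectively to the strings $v$. With $u_i=x_{\le i}-y_{\le i}$ and $u_{-1}=0$, the path for $v$ costs

$$\sum_{i<s}\left((u_i-v_i\beta^i)^2-u_i^2\right).$$

We have $u_i-v_i\beta^i=u_{i-1}+(x_i-y_i-v_i)\beta^i$. Since $x$ and $y$ are low, $|u_{i-1}|<\beta^i/2$. Each summand is therefore minimized by the admissible choice $v_i=x_i-y_i$. The sum then telescopes to $-(x-y)^2$.

An arbitrary $x\in[k]$ can be written uniquely as $x^\circ+p$, where $x^\circ$ is low and all digits of $p$ lie in $\{0,h\}$. Write $y=y^\circ+q$ in the same way. Take one copy of the layered graph for each of the $4^s$ pairs $(p,q)$. In copy $(p,q)$, join the input $x^\circ+p$ to the node $x^\circ$ at cost $(x^\circ)^2+2qx^\circ+2pq$. Join the node $y^\circ$ to the output $y^\circ+q$ at cost $(y^\circ)^2+2py^\circ$.

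Exactly one copy connects $x$ to $y$, and their distance is $2(x^\circ+p)(y^\circ+q)=2xy$. There are at most $4^s(2s+2)\beta^{s+1}=2^{O(s)}k^{1+1/s}$ arcs.

To obtain the distance $-2xy$, relabel each output $y$ as $k-1-y$ and subtract $2(k-1)x$ from the arcs leaving $x$. Scaling one of these two graphs by $|c|/2$ gives $cxy$. □

We call this graph a *link* with coefficient $c$. We may drop inputs and outputs, and we always delete nodes that lie on no path from an input to an output. Terms that depend only on $x$ or only on $y$ can be added to the first or last arcs.

The second lemma forces several copies of a variable to agree. Let $P_1,\dots,P_t$ be disjoint nonempty sets of *positions*, each of size at most $2^t$. We call $P_l$ *level* $l$ and write $\mathrm{avg}_l$ for the average over $p\in P_l$.

Let $R$ be a positive integer. Suppose that each $p\in P_l$ carries an integer $\delta_p$ with $|\delta_p|\le R$, and numbers $\pi_{p,i}$ for $1\le i<l$ with $|\pi_{p,i}|\le2R^2$. We require the following condition.

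(C) If $\delta$ is constant on each of $P_1,\dots,P_i$, with value $r_i$ on $P_i$, then $\pi_{p,i}=\delta_pr_i$ for all $p$ above level $i$.

With $B=2^{t+5}R^2$, define

$$a=\sum_lB^{-l}\,\mathrm{avg}_l\,\delta_p,\qquad b=\sum_l\mathrm{avg}_l\Big(B^{-2l}\delta_p^2+2\sum_{i<l}B^{-l-i}\pi_{p,i}\Big).\tag{3}$$

**Lemma 5:** Under these assumptions $b\ge a^2$, with equality if and only if $\delta$ is constant on every level.

**Proof:** Let $\mu_l$ and $V_l$ be the mean and variance of $\delta$ on $P_l$. Then

$$b-a^2=\sum_lB^{-2l}V_l+2\sum_{i<l}B^{-l-i}\left(\mathrm{avg}_l\,\pi_{p,i}-\mu_l\mu_i\right).$$

If $\delta$ is constant on every level, all terms vanish by (C).

Otherwise, let $j$ be the lowest level on which $\delta$ is not constant. A list of $N\ge2$ integers that are not all equal has variance at least $(N-1)/N^2\ge1/(2N)$. Hence the first sum is at least $2^{-t-1}B^{-2j}$. In the second sum, the terms with $i<j$ vanish by (C). The others contribute at most

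$$6R^2\sum_{j\le i<l}B^{-l-i}\le12R^2B^{-2j-1}<2^{-t-1}B^{-2j}$$

in absolute value. □

We apply Lemma 5 as follows. Suppose that every derivation has cost $b-2a\gamma+\eta$, where $a$ and $b$ are as in (3) and $\eta\ge0$ is a constant that depends on the derivation. This cost equals

$$-\gamma^2+(\gamma-a)^2+(b-a^2)+\eta.\tag{4}$$

Suppose further that $k_1,\dots,k_t\le R$, and that every $r\in[k_1]\times\dots\times[k_t]$ is *realized* by a derivation with $\eta=0$ and $\delta=r_l$ on each $P_l$. Put $\alpha(r)=\sum_lr_lB^{-l}$. By (4), the line $\alpha(r)^2-2\alpha(r)\gamma$ is strictly smaller than every other cost function at $\gamma=\alpha(r)$. The numbers $\alpha(r)$ are distinct, so the envelope has at least $\prod_lk_l$ segments.

**Theorem 2:** For $m\ge2d$ and $L=\log(m/d)$, there is a decomposable forest $H$ of arity at most two, with at most $m$ hyperedges and affine costs on $\mathbb R^d$, such that

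$$\log\mathrm{env}(H)\ge d\left(\tfrac12L^2-O(L^{3/2})\right).$$

**Proof:** We begin with one parameter. Fix integers $s$, $t$ and $2\le k_1\le\dots\le k_t=R$. The positions form a binomial tree: the top position has level $t$, and each position of level $l$ has one child on each of the levels $1,\dots,l-1$. Thus $|P_t|=1$ and $|P_l|=2^{t-1-l}$ for $l<t$.

Each $p\in P_l$ has a variable $x_p\in[k_l]$. Put $\delta_p=x_p$ and $\pi_{p,i}=x_px_q$, where $q$ is the child of $p$ on level $i$. Condition (C) holds.

The forest has a node $(p,x)$ for each $p\in P_l$ and $x\in[k_l]$, and the following hyperedges.

- For the child $q$ of $p$ on level $i$, there is a link with coefficient $2B^{-l-i}/|P_l|$. Its inputs are the nodes $(q,y)$, $y\in[k_i]$, and its outputs are new nodes $(p,i,x)$, $x\in[k_l]$. Each arc is a hyperedge of arity one.
- The node $(p,x)$ is the head of one hyperedge, with tails $(p,1,x),\dots,(p,l-1,x)$ and cost $(B^{-2l}x^2-2B^{-l}x\gamma)/|P_l|$. If its arity exceeds two, we replace it by a chain of binary hyperedges.
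- The root is the head of one arc of cost zero from each node $(p,x)$ of the top position.

A derivation chooses a value for every variable and one path through every link, so the forest is decomposable. Its cost is $b-2a\gamma+\eta$, where $\eta$ is the total excess of the chosen link paths over the cheapest ones. Every $r$ is realized, which gives at least $\prod_lk_l$ segments.

Now take $k_l=2^l$ and $s=\lceil\sqrt t\,\rceil$. There are at least $2^{t(t+1)/2}$ segments. The number of hyperedges is at most

$$\sum_{l=1}^t2^{t-l}\cdot l\cdot2^{O(s)}\,2^{l(1+1/s)}=2^{t+O(\sqrt t)}.$$

For large $L$, we can therefore choose $t=L-O(\sqrt L)$ and use at most $m/d-1$ hyperedges. Take $d$ copies, each depending on its own coordinate of $\mathbb R^d$, and join their roots by $d-1$ binary hyperedges of cost zero. The numbers of pieces multiply. For bounded $L$, the claim is trivial. □

**Corollary 1:** The bounds (1) hold. In particular, $F_1(m)=m^{(1/2+o(1))\log m}$.

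In a lattice, a variable can interact only with its two neighbors. We overcome this restriction by storing signed partial sums in which unwanted terms cancel.

**Theorem 3:** For all integers $k\ge2$ and $s,t\ge1$, there is a lattice with at most $2^{t+O(s)}(tk)^{1+1/s}$ arcs, at most $(2s+2)2^t$ arcs on any path, and at least $k^t$ segments. In particular, there are lattices with at most $m$ arcs and $m^{(1/4-o(1))\log m}$ segments.

**Proof:** The positions are $p=1,\dots,2^t-1$. If $p=2^{l-1}o$ with $o$ odd, then $p$ has level $l$. Its sign $\sigma_p$ is $+1$ if $o\equiv1\pmod4$, and $-1$ otherwise.

Let $R=tk$, $x_0=0$ and $x_1,\dots,x_{2^t-1}\in[R]$. For $p\in P_l$, $i<l$ and $h=2^{i-1}$, put

$$\delta_p=\sigma_p(x_p-x_{p-1}),\qquad\pi_{p,i}=\sigma_p\left(\delta_{p+h}\,x_{p+h}-\delta_{p-h}\,x_{p-h-1}\right).$$

These numbers obey the required size bounds.

To verify (C), let $1\le g\le h$. The positions $p-g$ and $p+g$ have the same level as $g$, which is at most $i$. They have opposite signs, because their odd parts add up to a multiple of four. If $\delta$ is constant on each of the levels $1,\dots,i$, then $\delta_{p\pm h}=r_i$, and so

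$$\pi_{p,i}=\sigma_pr_i\,(x_{p+h}-x_{p-h-1})=\sigma_pr_i\sum_{q=p-h}^{p+h}\sigma_q\delta_q=r_i\delta_p.$$

The function $b-2a\gamma$ is a linear combination of the terms $\delta_q^2$, $\delta_qx_q$, $\delta_qx_{q-1}$ and $\gamma\delta_q$. It therefore has the form

$$\sum_q\big(c_q\,x_{q-1}x_q+\varphi_q(x_{q-1})+\psi_q(x_q)\big),$$

where the $c_q$ are constants and the values of $\varphi_q$ and $\psi_q$ are affine in $\gamma$. Chain one link for each $q$, identifying its outputs with the inputs of the next link. The source is input $0$ of the first link, and the outputs of the last link are joined to the sink at cost zero. Each path then costs $b-2a\gamma+\eta$ with $\eta\ge0$.

Given $r\in[k]^t$, set $x_p=\sum_{q\le p}\sigma_qr_{\mathrm{level}(q)}$. The signs on each level alternate, starting with $+1$. Hence $x_p$ is the sum of a subset of $r_1,\dots,r_t$ and lies in $[R]$. Thus every $r$ is realized, and there are at least $k^t$ segments.

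The size bounds follow from Lemma 4. For $k=2^t$ and $s=\lceil\sqrt t\,\rceil$, we obtain $2^{2t+O(\sqrt t)}$ arcs and at least $2^{t^2}$ segments. □

The linear bound already fails for $t=3$. With complete bipartite graphs in place of the links, the lattice has $54k^2+6k$ arcs and at least $k^3$ segments. For $k=55$, these numbers are 163,680 and 166,375.

## 5 Derivations of Bounded Size

The derivations of a forest are usually much smaller than the forest itself. The next theorem takes their size into account and does not require decomposability. Let $G_d(m,n)$ be the largest value of $\mathrm{env}(H)$ over forests of arity at most two with at most $m$ hyperedges, in which every derivation has at most $n$ hyperedges, counted with multiplicity.

**Theorem 4:** Let $d$ be fixed, and let $m,n\to\infty$ with $\log\log n=o(\log m)$. Then

$$G_d(m,n)=m^{(1+o(1))\,d\log n}.$$

If moreover $\log n=o(\log m)$, the same formula holds for the maximum over lattices.

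**Proof:** For the upper bound, let $t=\lfloor\log n\rfloor+1$. A *fragment* of type $\tau=(v;u_1,\dots,u_h)$ is a partial derivation of $v$ in which occurrences of $u_1,\dots,u_h$, in this order from left to right, are left unexpanded and marked as holes.

Let $D_0(\tau)$ be the set of fragments of type $\tau$ without hyperedges. Let $D_j(\tau)$ consist of $D_0(\tau)$ and all fragments of type $\tau$ that can be assembled from a hyperedge $e$, an upper fragment with a hole for the head of $e$, and one fragment for each tail of $e$. Here each of these at most three fragments is taken from the set $D_{j-1}$ of its type.

Given $e$ and $\tau$, the types of the parts and the place of the new hole are determined by cutting $u_1,\dots,u_h$ into at most four consecutive blocks. There are at most $(h+1)^3$ ways to do this. Each part has at most $h+1$ holes.

Every fragment with $N\ge1$ hyperedges has a centroid hyperedge whose removal leaves parts with at most $N/2$ hyperedges each. By induction, $D_j(\tau)$ contains all fragments of type $\tau$ with fewer than $2^j$ hyperedges. For the type consisting of the root and no holes, $D_t$ is therefore the set of all derivations.

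Let $\mathcal C_j$ consist of $\{0\}$ and the nonempty cost sets of the $D_j(\tau)$ with at most $t-j$ holes. Lemma 2 applies with $w_j=1+mt^3$ and gives

$$G_d(m,n)\le(14mt^3)^{dt}=m^{(1+o(1))\,d\log n}.$$

For the lower bound, take the one-parameter forest from the proof of Theorem 2 with all $k_l=k$. Its costs depend on a position only through its level. We may therefore let all positions of a level share one set of nodes and links, without changing the cost set. The resulting forest has $t^22^{O(s)}k^{1+1/s}$ hyperedges, derivations of size $O(s2^t)$, and at least $k^t$ segments.

Choose $s=\lceil\sqrt{\log\min(m,n)}\,\rceil$. We can then take $t=(1-o(1))\log n$ and $k=m^{1-o(1)}$ such that $d$ joined copies, one per coordinate, obey both size limits. They have at least $k^{dt}$ pieces.

If $\log n=o(\log m)$, then $2^t=m^{o(1)}$. In this case $d$ lattices from Theorem 3, placed in series, give the same lower bound. □

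## 6 Practical Aspects

This section collects three consequences for line optimization, where $d=1$.

**(1) Running Time:** Bottom-up propagation stores one envelope per node. In a decomposable forest, Theorem 1 applies to each of them. The algorithm therefore runs in time $m^{\frac12\log m+O(1)}$, times a polynomial in the input length. By Theorem 2, its output alone can have size $m^{(1/2-o(1))\log m}$.

**(2) Precision:** In the final constructions of Theorems 2 and 3, we have $\log B=O(t)$. Multiplying all costs by $2^{t+1}B^{2t}$ turns their coefficients into integers with $O(t^2)=O(\log^2m)$ bits. This order is optimal. Integer slopes of absolute value at most $W$ allow at most $2mW+1$ segments in a decomposable forest, so $m^{\Omega(\log m)}$ segments require $\Omega(\log^2m)$ bits.

**(3) Avoiding the Envelope:** One might hope to find the best step size without listing all segments. The Strong Exponential Time Hypothesis (SETH) rules out a better exponent. It states that, for every $\varepsilon>0$, there is a $q$ such that $q$-SAT with $N$ variables cannot be decided in time $O(2^{(1-\varepsilon)N})$ (Impagliazzo and Paturi, 2001).

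Consider a corpus of decomposable forests with integer costs and at most $m$ hyperedges each. Some hyperedges are marked. A derivation has error 0 if it uses a marked hyperedge, and error 1 otherwise. We assume that derivations of one forest with the same cost function have the same error. The task is to find the minimum total error of the cheapest derivations over all $\gamma$ that are not breakpoints.

**Corollary 2:** Under SETH, there is no $\varepsilon>0$ for which this task can be solved in time $m^{(1/2-\varepsilon)\log m}$ times a polynomial in the input length.

**Proof:** Pad a $q$-SAT formula with $O(\sqrt N)$ variables so that $N=t(t+1)/2$. Take the forest of Theorem 2 with $k_l=2^l$, and fix one position $p_l$ on each level. The bits of $x_{p_1},\dots,x_{p_t}$ form a truth assignment.

After scaling as in item (2) above, all derivation costs at the points $\alpha(r)$ are integers. Multiply the costs by a further $2^N$. Then add the assignment, read as a number in $[2^N]$, by adding constants to the hyperedges with heads $(p_l,x)$. Derivations with the same cost function now encode the same assignment. By (4), the assignment $r$ is still selected in a neighborhood of $\alpha(r)$.

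Use one copy of this forest per clause. In that copy, mark the hyperedge with head $(p_l,x)$ whenever the bits of $x$ satisfy a literal of the clause. Away from breakpoints, all copies select the same assignment. The minimum error is thus zero exactly if the formula is satisfiable.

Since $m=2^{t+O(\sqrt t)}$, the assumed algorithm would decide $q$-SAT in time $2^{(1-2\varepsilon+o(1))N}$ for every fixed $q$. □

## 7 Related Work

For graphs with $\nu$ nodes, the upper bound $\nu^{\log\nu+O(1)}$ is due to (Gusfield, 1980), and the lower bound $\nu^{\Omega(\log\nu)}$ to (Carstensen, 1983). The lower bound is obtained with coefficients of $O(\log^3\nu)$ bits in (Mulmuley and Shah, 2001), and for planar graphs in (Gajjar and Radhakrishnan, 2019). These constructions are the closest predecessors of Section 4. From them we take the idea of selecting the digits of the parameter one at a time, by quadratic costs on separated scales. Their recursion triples the graph in each step and uses dense bipartite connections. Ours doubles the graph and uses the sparse links of Lemma 4. The layout of a link is the double butterfly of (Beneš, 1964), and the restriction to low digits is a device from (Behrend, 1946).

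Envelope propagation is described as a semiring computation in (Sokolov and Yvon, 2011) and (Dyer, 2013). The latter observes that envelope sizes are subadditive under both operations. This gives a linear bound only when nodes are not shared.

In (Hrubeš and Yehudayoff, 2021), envelopes are studied as shadows of Newton polytopes and bounded linearly in the monotone formula size. Together with the depth reductions of (Hyafil, 1979) and (Valiant et al., 1983), this gives $m^{O(\log n)}$ segments for binary forests with derivations of size at most $n$. Our upper bounds follow the same halving strategy, as does Gusfield's. Balancing is studied for the analogous class of syntactically multilinear circuits in (Raz and Yehudayoff, 2008). We are not aware of earlier work that determines the constant in the exponent for forests.

Shortest paths with several parameters are treated in (Gajjar and Radhakrishnan, 2019), in (Barth et al., 2022), and in recent work of Chillara, Gajjar and Raja. For a fixed number of parameters and small integer features, polynomial bounds are given in (Elizalde and Woods, 2006).

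## 8 Summary

We showed that the largest envelope of a decomposable forest with $m$ hyperedges has $m^{(1/2+o(1))\log m}$ segments, and we extended this result to $d$ parameters as $m/d\to\infty$. Under SETH, the same exponent governs exact line optimization. A graph of almost linear size that computes products through its distances allowed us to prove all lower bounds in terms of arcs and hyperedges. For lattices, our bounds match when the maximum path length tends to infinity and is $m^{o(1)}$. For unrestricted lattices, they place the constant in the exponent between $1/4$ and $1/2$.

## References

F. Barth, S. Funke, and C. Proissl. 2022. An upper bound on the number of extreme shortest paths in arbitrary dimensions. In *Proc. ESA*.

F. A. Behrend. 1946. On sets of integers which contain no three terms in arithmetical progression. *Proc. Natl. Acad. Sci. USA*, 32.

V. E. Beneš. 1964. Optimal rearrangeable multistage connecting networks. *Bell System Technical Journal*, 43.

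P. J. Carstensen. 1983. *The Complexity of Some Problems in Parametric Linear and Combinatorial Programming*. Ph.D. thesis, University of Michigan.

Chillara, Gajjar, and Raja. Cited after reference 13 of *Polyhedral Structures for Parametric Linear Programs*, arXiv:2612.23316, 2026.

C. Dyer. 2013. Minimum error rate training and the convex hull semiring. arXiv:1307.3675.

S. Elizalde and K. Woods. 2006. Bounds on the number of inference functions of a graphical model. arXiv:math/0610233.

K. Gajjar and J. Radhakrishnan. 2019. Parametric shortest paths in planar graphs. In *Proc. FOCS*. arXiv:1811.05115.

D. Gusfield. 1980. *Sensitivity Analysis for Combinatorial Optimization*. Ph.D. thesis, University of California, Berkeley.

P. Hrubeš and A. Yehudayoff. 2021. Shadows of Newton polytopes. In *Proc. CCC*, pages 9:1–9:23.

L. Hyafil. 1979. On the parallel evaluation of multivariate polynomials. *SIAM J. Computing*, 8.

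R. Impagliazzo and R. Paturi. 2001. On the complexity of k-SAT. *J. Computer and System Sciences*, 62.

S. Kumar, W. Macherey, C. Dyer, and F. J. Och. 2009. Efficient minimum error rate training and minimum Bayes-risk decoding for translation hypergraphs and lattices. In *Proc. ACL-IJCNLP*.

W. Macherey, F. J. Och, I. Thayer, and J. Uszkoreit. 2008. Lattice-based minimum error rate training for statistical machine translation. In *Proc. EMNLP*.

J. Matoušek. 2002. *Lectures on Discrete Geometry*. Springer.

K. Mulmuley and P. Shah. 2001. A lower bound for the shortest path problem. *J. Computer and System Sciences*, 63.

F. J. Och. 2003. Minimum error rate training in statistical machine translation. In *Proc. ACL*, pages 160–167.

R. Raz and A. Yehudayoff. 2008. Balancing syntactically multilinear arithmetic circuits. *Computational Complexity*, 17.

A. Sokolov and F. Yvon. 2011. Minimum error rate training semiring. In *Proc. EAMT*.

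L. G. Valiant, S. Skyum, S. Berkowitz, and C. Rackoff. 1983. Fast parallel computation of polynomials using few processors. *SIAM J. Computing*, 12.
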